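# The El Farol Bar Problem with Individual Thresholds: Reinforcement Learning without a Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Erev–Roth reinforcement learning in the El Farol bar problem when players differ. Whitehead (2008) showed that identical players are sorted into regulars and outsiders. We prove almost sure convergence to a pure Nash equilibrium for arbitrary individual crowding thresholds, provided that a player with a weakly higher threshold never requires a greater chance of an uncrowded evening in order to attend. This holds whenever payoffs are common, although different thresholds rule out a weighted potential. The same conclusion holds for a common threshold and arbitrary individual payoffs. In both cases we find the exact exponent of convergence. When thresholds and payoffs both vary, sorting can fail: we construct a game with four types of player in which, with positive probability, every player's strategy oscillates for ever.

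## 1 Introduction

In Arthur's (1994) El Farol bar problem, each of $N$ people decides weekly whether to visit a bar that is pleasant only when uncrowded. Whitehead (2008) lets them learn by the reinforcement rule of Erev and Roth (1998). His main theorem says that, if all have the same crowding threshold and the same payoffs, play converges almost surely to a pure Nash equilibrium. The population is thus *sorted*. He closes by suggesting that sorting should survive heterogeneous preferences.

Suppose that player $i$ finds the bar crowded when at least $C^i$ others attend. Let $p^i$ be the probability of an uncrowded evening at which she is indifferent about going. We make three contributions.

First, we extend the sorting theorem beyond potential games. Sorting occurs almost surely whenever

$$C^i\ge C^j\quad\Longrightarrow\quad p^i\le p^j. \tag{1}$$

In particular, it occurs for common payoffs and any thresholds. The proof covers a wider class of entry games, which we call ordered. We also prove sorting for a common threshold and arbitrary individual payoffs. No genericity assumption is imposed on these El Farol games, and a crowded evening may pay zero.

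Second, we determine the speed of sorting in these games. Each player's probability of deviating from her limiting action decays as a power of time, with an explicit exponent.

Third, we show that sorting is false for unrestricted heterogeneity. In a suitable El Farol game with four types, there is a positive probability that no player's strategy converges.

The intuition for the positive result is that, under (1), players can be ranked by eagerness: first by threshold, then by current probability of attending. If the most eager unsettled player wants to withdraw, then so do all unsettled players, and their withdrawal restores her incentive. She therefore cannot be driven back and forth indefinitely.

When (1) fails, the ranking can depend on the variance of attendance. Changes in behaviour alter that variance, and this feedback can sustain a cycle.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 states and proves the main result. Section 5 constructs the counterexample, and Section 6 concludes.

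## 2 The El Farol Bar Problem

### 2.1 Learning with a Potential

Duffy and Hopkins (2005) established sorting in market entry games with identical players. Whitehead (2008), the closest antecedent of this paper, treated the discontinuous El Farol payoff. His theorem allows a zero payoff, although his argument assumes positive ones.

Both papers use a potential (Monderer and Shapley 1996) as a Lyapunov function, and exclude unstable limits by results of the kind given by Hopkins and Posch (2005). Perepelitsa (2015) estimates the time scale of sorting in a large-population approximation. Our common-threshold case follows the potential method. Our treatment of different thresholds uses no potential.

### 2.2 Heterogeneous Players

De Sanctis and Galla (2006) study heterogeneous comfort levels by the methods of statistical physics. Milchtaich (1996) proves that, in two-action congestion games with player-specific payoffs, every sequence of unilateral improvements is finite. Whitehead's suggestion rests on this result. However, it supplies only an ordinal potential on pure profiles, and Theorem 3 below shows that this is insufficient. We know of no earlier proof of sorting for Erev–Roth learners with different thresholds.

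Several of our ideas have precedents.

- Lemma 1 is a stochastic version of a familiar property of competitive systems: a trajectory cannot enter the region where all coordinates decrease (see Hirsch 1982).
- Comparisons of propensities like those in Lemma 6 appear in Beggs (2005) and Hopkins and Posch (2005).
- Our counterexample is related to the coexistence of species through oscillations in a single limiting factor (McGehee and Armstrong 1977; Nitecki 1978).

## 3 A Model of the El Farol Bar Problem

Throughout, $c$ and $K$ denote positive constants that may change from line to line.

### 3.1 The Stage Game

**Definition 1** *In an* entry game, *each of $N\ge2$ players either goes ($\delta^i=1$) or stays at home ($\delta^i=0$). Staying pays $S^i>0$. Going when $m$ others go pays $u^i(m)\ge0$, where $u^i$ is non-increasing on the non-negative integers and never equals $S^i$.*

*It is an* El Farol game *if $u^i(m)=G^i$ for $m<C^i$ and $u^i(m)=B^i$ otherwise, where $G^i>S^i>B^i\ge0$ and $C^i\in\{1,\dots,N-1\}$.*

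Write $u^i=S^i+\lambda^if^i$ with a scale factor $\lambda^i>0$. In an El Farol game we take

$$\lambda^i=G^i-B^i,\qquad f^i(m)=\mathbf 1\{m<C^i\}-p^i,\qquad p^i=\frac{S^i-B^i}{G^i-B^i}.$$

**Definition 2** *An entry game is* ordered *if the scale factors can be chosen so that, whenever $f^i\ne f^j$, one of the two players, say $i$, satisfies $f^i(m+1)\ge f^j(m)$ for all $m$. We then say that $i$ has the higher* type. *Players with $f^i=f^j$ have the same type.*

Since a higher type has $f^i\ge f^j$, types are totally ordered. Every El Farol game satisfying (1) is ordered. So is every entry game whose functions $f^i$ are integer translates of one non-increasing function.

An El Farol game with $C^i\ne C^j$ has no weighted potential. Such a potential would make $f^i(m)-f^i(m+1)$ a positive multiple of $f^j(m)-f^j(m+1)$ for $0\le m\le N-2$, which fails at $m=C^i-1$.

#### 3.1.1 Incentives and Rest Points

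Let players attend independently with probabilities $y=(y^1,\dots,y^N)$. Player $i$ *mixes* if $0<y^i<1$. Let $M$ be total attendance, and let $M^{-i}$ and $M^{-ij}$ omit the indicated players.

The *gain* of player $i$ is the polynomial $g^i(y)=E f^i(M^{-i})$. It does not depend on $y^i$, and for $j\ne i$,

$$\partial_jg^i=-E\left[f^i(M^{-ij})-f^i(M^{-ij}+1)\right]\le0. \tag{2}$$

In an ordered game, say that $i$ is *above* $j$ at $y$ if she has a higher type, or has the same type and $y^i>y^j$.

**Proposition 1**

1. *In any entry game, if $g^i(y)=0$, then some other player mixes and $\partial_jg^i(y)<0$ for all $j\ne i$.*
2. *In an ordered game, $g^i\ge g^j$ if $i$ is above $j$. Players of the same type satisfy $|g^i-g^j|\le K|y^i-y^j|$.*
3. *In an ordered game, if $i$ mixes, has zero gain and is above $j$, then $g^j<0$.*

Let $Z$ be the set of *rest points*, the profiles at which every mixing player has zero gain. It contains all Nash equilibria.

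**Proposition 2** *The set $Z$ is finite in ordered games and in El Farol games with a common threshold.*

Both propositions are proved in Appendix A.

### 3.2 Erev and Roth (1998) Reinforcement Learning

Player $i$ holds propensities $q^i_t(0)$ and $q^i_t(1)$, with arbitrary positive initial values and sum $Q^i_t$. In week $t$ the players attend independently, with probabilities

$$y^i_t=q^i_t(1)/Q^i_t.$$

Each then adds her realised payoff to the propensity of the action she chose. In particular, $Q^i_t\le Kt$ for $t\ge1$. We write $\mathcal F_t$ for the history before week $t$'s choices.

### 3.3 Expected Strategy Adjustment

The expected payoffs of the two actions are $\pi^i(0,y)=S^i$ and $\pi^i(1,y)=S^i+\lambda^ig^i(y)$. The vector $q_t$ of propensities has expected increment $h(y_t)$, where

$$h^i(y)=\left((1-y^i)S^i,\ y^i\pi^i(1,y)\right).$$

Player $i$'s overall expected payoff is $\bar\pi^i(y)=S^i+\lambda^iy^ig^i(y)$. Define her *drift* by

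$$d^i_t=\frac{\lambda^iy^i_t(1-y^i_t)g^i(y_t)}{Q^i_t}.$$

**Proposition 3** *In any entry game, $E\sum_t(Q^i_t)^{-2}<\infty$. Almost surely $y_{t+1}-y_t\to0$, and*

$$y^i_t-y^i_s=\sum_{\tau=s}^{t-1}d^i_\tau+o(1)\quad\text{as }s\to\infty,\text{ uniformly in }t\ge s, \tag{3}$$

$$q_t=\sum_{s<t}h(y_s)+o(t). \tag{4}$$

The proof is in Appendix B.1.

The normalised propensities $r_t=q_t/t$ satisfy

$$r_{t+1}-r_t=\frac{F(r_t)+\zeta_{t+1}}{t+1},\qquad F(r)=h(y(r))-r, \tag{5}$$

where the $\zeta_t$ are bounded martingale differences. In the coordinates $R^i=r^i(0)+r^i(1)$ and $y^i=r^i(1)/R^i$, the mean dynamics $\dot r=F(r)$ read

$$\dot y^i=\frac{\lambda^iy^i(1-y^i)g^i(y)}{R^i},\qquad \dot R^i=\bar\pi^i(y)-R^i. \tag{6}$$

## 4 Long-run Behaviour in the El Farol Game

**Theorem 1 (Main Result)** *Suppose that the stage game is either*

*(a) an ordered entry game, for example an El Farol game satisfying (1); or*

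*(b) an El Farol game with a common threshold and arbitrary individual payoffs.*

*Then, from any positive initial propensities, $y_t$ converges almost surely to a pure Nash equilibrium $y_*$. If $m$ players attend at $y_*$, then almost surely*

$$y^i_t=t^{-1+u^i(m)/S^i+o(1)}\ \text{ if }y^i_*=0,\qquad 1-y^i_t=t^{-1+S^i/u^i(m-1)+o(1)}\ \text{ if }y^i_*=1.$$

In an El Farol game the two exponents are $-1+B^i/S^i$ and $-1+S^i/G^i$. Whitehead's theorem is the convergence statement for identical El Farol players.

The first stage of the proof shows that $y_t$ converges. The second identifies its limit.

### 4.1 Proof of Main Result: First Stage

**Proposition 4** *Under (a) or (b), $y_t$ converges almost surely.*

Fix a sample path satisfying Proposition 3. Its set of limit points is compact, and it is connected because the steps tend to zero. A *late* time means a sufficiently large one.

#### 4.1.1 Ordered Games

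Rank the players from the top, by type and then by attendance probability, breaking ties arbitrarily. The type occupying each rank does not depend on $y$. Let $Y_k(y)$ be the attendance probability at rank $k$. This is a continuous function of $y$.

Suppose, for a contradiction, that $y_t$ does not converge. If every $Y_k(y_t)$ tended to $0$ or $1$, the limit set would be a connected set of vertices, and hence a point. So there is a first rank $k$ for which $Y_k(y_t)$ tends to neither $0$ nor $1$. For any $\varepsilon>0$, it follows that

$$\text{at late times, every player with }y^i_t\in[\varepsilon,1-\varepsilon]\text{ has rank at least }k. \tag{7}$$

Write $Y=Y_k$, and call the type at rank $k$ *marginal*. Let $\Gamma(y)$ be the gain at rank $k$. By Proposition 1(2), this is the $k$th largest gain. Hence $\Gamma$ is Lipschitz and non-increasing in every coordinate. Every player of the marginal type satisfies

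$$g^i\ge\Gamma-K(Y-y^i)^+. \tag{8}$$

**Lemma 1** $\liminf_t\Gamma(y_t)\ge0$.

**Proof** Fix $\varepsilon>0$, and suppose that $\Gamma<0$ throughout a late interval $[s,t)$. By (7), each player then has negative drift whenever her probability lies in $[\varepsilon,1-\varepsilon]$. Consequently,

$$y^i_t\le y^i_s+3\varepsilon\quad\text{for all }i. \tag{9}$$

Otherwise she would cross $[y^i_s+\varepsilon,y^i_s+2\varepsilon]$ upwards with negative drift, contrary to (3).

If $\Gamma$ were negative at all late times, (9) would imply convergence of $y_t$. Thus $\Gamma\ge0$ infinitely often. Given a late $t$ with $\Gamma(y_t)<0$, let $s-1$ be the last earlier time with $\Gamma\ge0$. By (9),

$$\Gamma(y_t)\ge\Gamma(y_s)-K\varepsilon\ge-K\varepsilon-o(1).$$

Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Lemma 2** *At late times, players of the marginal type satisfy $|d^i_t|\le K|g^i(y_t)|/t$.*

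**Proof** Lemma 1 and (8) give $\bar\pi^i(y_t)\ge S^i-K(1-y^i_t)-o(1)$. We also have $\bar\pi^i(y_t)\ge(1-y^i_t)S^i$. Together these bound $\bar\pi^i(y_t)$ away from zero. By (4), $Q^i_t\ge ct$ at late times. ∎

**Lemma 3** *Every limit point $y_*$ with $0<Y(y_*)<1$ and $\Gamma(y_*)=0$ belongs to $Z$.*

**Proof** At $y_*$, let $I$ be the players tied with rank $k$, let $H$ be those above them, and let $J$ be those below. The first $k-1$ ranks are pure at every limit point, so they form $H$. Members of $I$ have zero gain. It remains to show that nobody in $J$ mixes.

Suppose that $j_0\in J$ mixes. Let $\mathcal B$ be the set of profiles within distance $\rho$ of $y_*$ in the maximum norm. For small $\rho$, Proposition 1 gives the following bounds on $\mathcal B$, with constants independent of $\rho$:

$$g^j\le-c\quad(j\in J),\qquad |g^i|\le K\rho,\quad\partial_lg^i\le-c\quad(i\in I,\ l\ne i).$$

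We look backwards in time. Choose $t_n\to\infty$ with $y_{t_n}\to y_*$. Let $s_n$ be the least integer $s\ge(1-\rho)t_n$ such that the path stays in $\mathcal B$ throughout $[s,t_n]$. Along a subsequence, $y_{s_n}$ tends to a limit point $\tilde y\in\mathcal B$.

The players in $H$ still occupy the first $k-1$ ranks at $\tilde y$. They are therefore pure there, and their coordinates agree with those of $y_*$. By (3) and Lemma 2,

$$|\tilde y^i-y^i_*|\le K\rho^2\quad(i\in I),\qquad \tilde y^j\ge y^j_*\quad(j\in J).$$

Moreover, some $j\in J$ has $\tilde y^j-y^j_*\ge c\rho$. If $s_n=\lceil(1-\rho)t_n\rceil$ infinitely often, this holds for $j_0$, whose drift in $\mathcal B$ is at most $-c/t$. Otherwise $\tilde y$ is at distance exactly $\rho$ from $y_*$, and for small $\rho$ only a coordinate in $J$ can attain that distance.

The derivative bounds now give $g^i(\tilde y)\le-c\rho+K\rho^2<0$ for all $i\in I$. Rank $k$ at $\tilde y$ belongs to a member of $I$. Thus $\Gamma(\tilde y)<0$, contrary to Lemma 1. ∎

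**Lemma 4** *$Y(y_t)$ converges to some $a\in(0,1)$.*

**Proof** Suppose that it does not converge. Since $Z$ is finite, we can choose $b$ strictly between its lower and upper limits so that $b$ is not a coordinate of any point of $Z$. By Lemmas 1 and 3, $\Gamma>0$ at every limit point with $Y=b$.

Compactness and (8) give a small $\varepsilon>0$ with the following property. At late times with $|Y-b|\le\varepsilon$, every player of the marginal type with $y^i\ge b-\varepsilon$ has positive gain.

For small $\varepsilon$, there are arbitrarily late downward crossings of $[b-\varepsilon,b+\varepsilon]$ by $Y$. Start such a crossing just after its last visit above $b+\varepsilon$. All players of the marginal type with rank at most $k$ then have $y^i\ge b+\varepsilon-o(1)$. During the crossing, each has positive drift for as long as $y^i\ge b-\varepsilon$. By (3), they all remain above $b$. Hence so does $Y$, a contradiction.

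The limit is interior by the choice of $k$. ∎

**Lemma 5** $\Gamma(y_t)\to0$.

**Proof** Players of types higher than the marginal type always occupy ranks before $k$. Their probabilities approach $\{0,1\}$ by vanishing steps, and so converge. By Proposition 1(3), Lemmas 1 and 4, and compactness, there is $\varepsilon_0>0$ such that all lower types have negative gain at late times with $\Gamma\le\varepsilon_0$.

Suppose that $\Gamma(y_s)\ge2\varepsilon$ for arbitrarily late $s$, where $0<2\varepsilon\le\varepsilon_0$. Consider a subsequent downward crossing of $[\varepsilon,2\varepsilon]$ by $\Gamma$, ending at time $t$. During it, players of higher or lower types raise their probabilities by at most $o(1)$. By Lemma 2, those of the marginal type raise theirs by at most $K\log(t/s)+o(1)$. Therefore $\varepsilon\le K\log(t/s)+o(1)$. It follows that $\Gamma\ge\varepsilon$ throughout $[s,(1+\rho)s]$, for some fixed $\rho>0$.

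Let $i$ have rank $k$ at time $s$. By (8), her drift on this interval is at least $c/t$ while $y^i_t$ stays in a small fixed neighbourhood of $a$. By (3), she reaches a value in that neighbourhood of at least $a+c'$, with $c'>0$ independent of $s$. At that time (7) gives $Y\ge y^i\ge a+c'$, contrary to Lemma 4. Together with Lemma 1, this proves the claim. ∎

Lemmas 3–5 place the connected limit set inside the finite set $Z$. Thus $y_t$ converges, which is the desired contradiction. This proves Proposition 4 under (a).

#### 4.1.2 A Common Threshold

With common threshold $C$, the polynomial $\Psi(y)=E\min(M,C)-\sum_ip^iy^i$ satisfies $\partial_i\Psi=g^i$. Taylor's formula gives

$$E[\Psi(y_{t+1})-\Psi(y_t)\mid\mathcal F_t]=\sum_id^i_tg^i(y_t)+O\Big(\sum_i(Q^i_t)^{-2}\Big).$$

Each product $d^i_tg^i(y_t)$ is non-negative. Summing expectations and using Proposition 3, we obtain almost surely

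$$\sum_td^i_tg^i(y_t)<\infty\quad\text{for all }i. \tag{10}$$

Let $y_{t_n}\to y_*$, with $t_n\to\infty$. We show that $y_*\in Z$. Since zero payoffs are allowed, we cannot assume that $Q^i_t$ grows linearly.

Pass to a subsequence along which $Q^i_{t_n}/t_n$ converges for every $i$, and let $A$ be the set of players for whom the limit is zero. For some small $\rho>0$, all other players have $Q^i_t\ge ct_n$ whenever $t\ge(1-\rho)t_n$.

By (4), there are times $s_n\in[(1-\rho)t_n,t_n]$ with $\bar\pi^i(y_{s_n})\to0$ for all $i\in A$. As $\bar\pi^i=S^i+\lambda^iy^ig^i$, these players have $g^i\le-c$ on a ball of fixed radius around $y_{s_n}$.

Sum from $s_n$ until time $2t_n$ or the first exit from this ball, whichever comes first. By (10) and the Cauchy–Schwarz inequality,

$$\sum|d^i_t|\le K\sum d^i_tg^i=o(1)\quad(i\in A),\qquad \Big(\sum|d^i_t|\Big)^2\le K\Big(\sum d^i_tg^i\Big)\sum\frac1{Q^i_t}=o(1)\quad(i\notin A).$$

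By (3), no exit occurs for large $n$, and $y_t\to y_*$ uniformly on $[t_n,2t_n]$. Since $Q^i_t\le Kt$, (10) now forces $y^i_*(1-y^i_*)g^i(y_*)^2=0$ for all $i$. The connected limit set thus lies in the finite set $Z$. This completes the proof of Proposition 4. ∎

### 4.2 Proof of Main Result: Second Stage

This stage applies to every entry game.

#### 4.2.1 Non-Nash Limits

**Lemma 6** *Almost surely on the event that $y_t$ converges, its limit $y_*$ is a Nash equilibrium, $r_t\to h(y_*)$, and*

$$\frac{\log q^i_t(\delta)}{\log t}\longrightarrow\frac{\pi^i(\delta,y_*)}{\bar\pi^i(y_*)}\qquad(\delta=0,1). \tag{11}$$

**Proof** Fix $i$ and $\delta$. Put $A_t=\sum_{s<t}1/Q^i_s$, which diverges, and $X_t=q^i_{t+1}(\delta)/q^i_t(\delta)-1$. The $X_t$ are non-negative and bounded, with conditional mean $\pi^i(\delta,y_t)/Q^i_t$. Their conditional variance is therefore at most $K/Q^i_t$. The martingale strong law gives

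$$\sum_{s<t}X_s=(\pi^i(\delta,y_*)+o(1))A_t.$$

Also $X_t\to0$, whether the propensity converges or tends to infinity. Summing $\log(1+X_s)$ yields

$$\log q^i_t(\delta)=(\pi^i(\delta,y_*)+o(1))A_t.$$

An action with strictly lower payoff at $y_*$ thus has vanishing probability. So $y_*$ is a Nash equilibrium, and $\bar\pi^i(y_*)\ge S^i>0$. By (4), $r_t\to h(y_*)$. Hence $A_t\sim(\log t)/\bar\pi^i(y_*)$, which gives (11). ∎

#### 4.2.2 Unstable Equilibria

We use a non-convergence theorem of the kind introduced by Pemantle (1990). The version below is a special case of Raimond and Tarrès (2023, Theorem 2.2.4). For completeness, Appendix B.2 gives the standard argument.

**Theorem 2** *Let $r_t$ satisfy a recursion of the form (5) with bounded martingale differences, where $F$ is smooth near a zero $r_*$. Let $\Pi$ be the spectral projection of $F'(r_*)$ for its eigenvalues with positive real part. If $E[|\Pi\zeta_{t+1}|^2\mid\mathcal F_t]\ge c$ whenever $r_t$ is near $r_*$, then $\Pr(r_t\to r_*)=0$.*

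**Lemma 7** *If $y_*$ is a Nash equilibrium that is not pure, then $\Pr(y_t\to y_*)=0$.*

**Proof** Let $I$ be the set of mixing players and put $r_*=h(y_*)$. All $R^i$ are positive there, so $F$ is smooth on a full neighbourhood of $r_*$.

Let $\mathcal T$ be the space of tangent vectors whose $y$-components vanish outside $I$. By (6), it is invariant under $F'(r_*)$. The induced map on the $y$-components in $I$ has matrix

$$\Lambda_{ij}=\frac{\lambda^iy^i_*(1-y^i_*)}{R^i_*}\,\partial_jg^i(y_*).$$

By Proposition 1(1), $|I|\ge2$ and all off-diagonal entries are negative. The diagonal is zero. The Perron–Frobenius theorem gives a negative eigenvalue, so the zero trace forces an eigenvalue with positive real part.

Now consider the noise at $r_*$. Its $y^i$-component is $(\delta^i-y^i_*)\hat\pi^i/R^i_*$, where $\hat\pi^i$ is the realised payoff. All its possible values therefore lie in $\mathcal T$.

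Compare the outcome in which all mixing players stay at home with the outcome in which only $j\in I$ among them goes. Staying pays a constant, so the $y$-components differ in coordinate $j$ alone, and there they do differ. Hence the $y$-components of the noise span $\mathbb R^I$.

If $\Pi$ annihilated every noise value, the invariant space $\mathcal T\cap\ker\Pi$ would project onto $\mathbb R^I$. All eigenvalues of $\Lambda$ would then have non-positive real part, which is false. So $E|\Pi\zeta|^2>0$ at $r_*$, and by continuity it is bounded below nearby. Apply Theorem 2 and Lemma 6. ∎

### 4.3 Proof of Main Result: Concluding Stage

By Proposition 4 and Lemma 6, play converges almost surely to a Nash equilibrium. There are finitely many by Proposition 2, and Lemma 7 excludes each one that is not pure. The rates follow from (11), since $Q^i_t/t$ has a positive limit. ∎

## 5 Failure of Sorting in the El Farol Game

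**Theorem 3** *There is an El Farol game with strictly positive payoffs and four types of player such that, from any positive initial propensities, with positive probability*

$$0<\liminf_t y^i_t<\limsup_t y^i_t<1\quad\text{for every player }i.$$

*The same holds for all El Farol games with the same thresholds and sufficiently close payoffs.*

Here a type is a group of identical players. In the construction, one type reacts quickly and keeps mean attendance per head nearly constant. The other three respond to the variance of attendance and form an oscillator. The learning rule itself keeps the members of each type in step.

### 5.1 The Game

We choose four parameters in order: a small $\eta>0$, a large even integer $W$, a small $\varepsilon>0$, and a large integer $n$.

Type $k\in\{0,1,2,3\}$ has $nw_k$ members, where $(w_0,w_1,w_2,w_3)=(W,100,10,W)$. Let $\Phi$ be the standard normal distribution function, and put

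$$\mu=1000+\frac W2,\qquad L=W^2,\qquad \sigma(v)=\sqrt{1000+\frac W4-v},\qquad P_k(v)=\Phi\Big(-L+\frac{b_k}{\sigma(v)}\Big),$$

with the following parameters.

| $k$ | $b_k$ | $p_k$ | $\lambda_k$ |
|---|---|---|---|
| 0 | $0$ | $\Phi(-L)$ | $1$ |
| 1 | $L\sigma(-1)$ | $1-\eta$ | $\varepsilon W$ |
| 2 | $L\sigma(8)$ | $\eta/2$ | $\varepsilon W$ |
| 3 | $-1/L$ | $P_3(0)$ | $-4\varepsilon/(WP_3'(0))$ |

Note that $P_3'(0)<0$. The thresholds and payoffs are

$$C_k=n\mu+\lfloor b_k\sqrt n\rfloor,\qquad S_k=1,\qquad B_k=1-\lambda_kp_k,\qquad G_k=1+\lambda_k(1-p_k).$$

For small $\varepsilon$ and large $n$, this is an El Farol game with positive payoffs.

### 5.2 The Reduced System

For $X=(x,z_1,z_2)$ with $|x|\le200$, define attendance probabilities for the types by

$$\bar y_k=\frac1{1+e^{-Wz_k}}\ \ (k=1,2),\qquad \bar y_3=\frac12+\frac xW,\qquad \bar y_0=\frac{1000-x-100\bar y_1-10\bar y_2}W. \tag{12}$$

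They lie in $(0,1)$ when $W\ge2000$. Direct substitution gives

$$\sum_kw_k\bar y_k=\mu,\qquad\sum_kw_k\bar y_k(1-\bar y_k)=\sigma(v)^2,$$

where

$$v=x+100\bar y_1^2+10\bar y_2^2+W\bar y_0^2+x^2/W.$$

The *reduced system* is

$$\dot x=4\bar y_3(1-\bar y_3)\frac{P_3(v)-P_3(0)}{|P_3'(0)|},\qquad \dot z_k=P_k(v)-p_k\quad(k=1,2). \tag{13}$$

Define

$$U=\{|x|<\tfrac12,\quad -2<z_1<-1,\quad \log10<-z_2-z_1/2<\log11\}.$$

**Lemma 8** *For small $\eta$ and then large $W$, there are $T,\kappa>0$ with the following property. Every solution of (13) starting in $\overline U$ has a time $\theta\in[1,T]$ at which it is at distance at least $\kappa$ from the complement of $U$. On $[0,\theta]$ we have $|x|<150$, and each $\bar y_k$ ranges over an interval of length at least $\kappa$.*

**Proof** Let $W\to\infty$. Uniformly for bounded $v$, we have $P_3'(v)/P_3'(0)\to1$. Also $P_1(v)\to\mathbf 1\{v>-1\}$ and $P_2(v)\to\mathbf 1\{v>8\}$, locally uniformly away from the jumps. Away from its discontinuities, the limit of (13) is therefore

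$$\begin{gathered}\dot x=-v,\qquad\dot z_1=\mathbf 1\{v>-1\}-1+\eta,\qquad\dot z_2=\mathbf 1\{v>8\}-\eta/2,\\ v=x+100\cdot\mathbf 1\{z_1>0\}+10\cdot\mathbf 1\{z_2>0\}.\end{gathered} \tag{14}$$

This system can be solved explicitly. Between sign changes of the $z_k$ we have $\dot v=-v$, and each $z_k$ is piecewise linear.

Start in $\overline U$, where both $z_k$ are negative. Let $\alpha\in[10,11]$ be the initial value of $e^{-z_2-z_1/2}$, and put

$$\beta=\frac{10+100/\alpha}8\in[2.3,2.5],\qquad \gamma=\sqrt{100+10/\beta^2}\in(10.05,10.1).$$

The successive events are listed below. As $\eta\to0$, states are correct up to $o(1)$ and durations up to a factor $1+o(1)$, uniformly on $\overline U$. An arrow denotes a jump.

| Event | Duration of phase | $v$ | $z_1$ | $z_2$ |
|---|---|---|---|---|
| $z_1$ rises through $0$ | between $1/\eta$ and $2/\eta$ | $0\to100$ | $0$ | $-\log\alpha$ |
| $z_2$ rises through $0$ | $\log\alpha$ | $100/\alpha\to8\beta$ | $0^+$ | $0$ |
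| $v$ falls through $8$ | $\log\beta$ | $8$ | $0^+$ | $\log\beta$ |
| $z_2$ falls through $0$ | $(2\log\beta)/\eta$ | $0\to-10$ | $2\log\beta$ | $0$ |
| $z_1$ falls through $0$ | $2\log\beta$ | $-10/\beta^2\to-\gamma^2$ | $0$ | $0^-$ |
| $v$ rises through $-1$ | $2\log\gamma$ | $-1$ | $-2\log\gamma$ | $0^-$ |
| $z_1$ reaches $-3/2$ | $(2\log\gamma-3/2)/\eta$ | $0$ | $-3/2$ | $3/4-\log\gamma$ |

The events occur in this order because $100/\alpha>9>8$ and $10/\beta^2\ge1.6>1$. At the last one, $x=o(1)$ and $-z_2-z_1/2=\log\gamma+o(1)$.

Fix $\eta$ so small that every such path ends in $U$ and has $|x|\le111$ throughout. Let $T$ bound the total duration.

Now take solutions of (13) starting in $\overline U$, with $W\to\infty$. While $|x|\le200$ they are uniformly Lipschitz, so a subsequence converges uniformly. Its limit solves (14) away from the discontinuities. It also crosses each discontinuity immediately:

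- Near a zero of $z_k$, the approximating values of $v$ lie, up to a small error, between the two values in the table. Both are strictly on the same side of the switching level for $\dot z_k$. So $z_k$ crosses zero at a speed bounded away from zero.
- At the third and sixth events, neither $z_k$ vanishes and $\dot v=-v\ne0$.

By induction over the events, the limit is the path just described.

Between the third and fourth events there is a time with $v=4$. There $z_1,z_2>0$, $x=-106$ and $W\bar y_0\to996$. Initially $z_1,z_2<0$, $|x|\le1/2$ and $W\bar y_0>999$ for large $W$.

Hence, for large $W$, every solution starting in $\overline U$ lies in $U$ at some time in $[1,T]$, with $|x|<150$ on the way and no $\bar y_k$ constant. Continuous dependence on initial conditions and compactness of $\overline U$ give a uniform $\kappa$. ∎

From now on $\eta$, $W$, $T$ and $\kappa$ are fixed.

### 5.3 Synchronisation within a Type

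For positive propensity pairs $r=(r_0,r_1)$ and $r'=(r_0',r_1')$, with sums $R$ and $R'$, define

$$D(r,r')=\frac{(R-R')^2+4\left(\sqrt{r_1r_0'}-\sqrt{r_0r_1'}\right)^2}{\omega},\qquad\omega=\sqrt{r_0r_1r_0'r_1'}.$$

On compact sets, $D$ is comparable to $(R-R')^2+(y-y')^2$, where $y=r_1/R$ and $y'=r_1'/R'$. Everywhere,

$$D\ge8(\cosh(\ell/2)-1)\ge\ell^2,$$

where $\ell$ is the difference between the two log-odds of attending.

The next lemma shows that $D$ never increases for two learners facing the same payoffs.

**Lemma 9** *Suppose that $\dot r_\delta=r_\delta(\pi_\delta/R-1)$ and $\dot r'_\delta=r'_\delta(\pi_\delta/R'-1)$, with the same time-dependent payoffs $\pi_0,\pi_1\ge0$. Then*

$$\dot D=-\frac{(\pi_0+\pi_1)(R+R')}{2RR'\omega}(R-R')^2.$$

**Proof** Since $D$ is homogeneous of degree zero, the terms $-r$ and $-r'$ contribute nothing. By linearity and symmetry, it suffices to take $(\pi_0,\pi_1)=(0,1)$.

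Put $a=y(1-y')$ and $b=y'(1-y)$. Then

$$D+8=\frac{(R-R')^2+4RR'(a+b)}\omega.$$

The numerator has derivative

$$2(R-R')(a-b)+4R'a+4Rb=2(R+R')(a+b).$$

Also $\dot\omega/\omega=(R+R')/(2RR')$. The quotient rule gives the result. ∎

### 5.4 A Trap for the Mean Dynamics

**Definition 3** *A* trap *is a non-empty open set $\mathcal U$, with compact closure in $(0,\infty)^{2N}$, such that every solution of (6) starting in $\overline{\mathcal U}$ lies in $\mathcal U$ at some time $\theta\ge1$, with no $y^i$ constant on $[0,\theta]$.*

**Lemma 10** *For small $\varepsilon$ and then large $n$, the game of Section 5.1 has a trap.*

**Proof** Choose one representative of each of types 1, 2 and 3. Use (12) to compute $X$ from their attendance probabilities. Put

$$V=\sum_iy^i(1-y^i),\qquad\xi=\frac{n\mu-\sum_iy^i}{\sqrt V}.$$

For constants $K_1,K_2$ chosen below, let $\mathcal U$ be the set of states satisfying

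$$X\in U,\qquad|\xi+L|<K_1\varepsilon,\qquad|R^i-1|<K_2\varepsilon,\qquad D(r^i,r^j)<\varepsilon^2.$$

These conditions are imposed for all players $i$, and all pairs $i,j$ of the same type. Let $\mathcal N$ be the larger region defined by

$$|x|\le200,\quad|z_k|\le T+4,\quad|\xi+L|\le K_1\varepsilon,\quad|R^i-1|\le K_2\varepsilon,\quad D(r^i,r^j)\le2\varepsilon^2.$$

We require $K_1\varepsilon,K_2\varepsilon\le1/2$, and always take $n$ large given $\varepsilon$. Constants in Steps 1–3 are independent of $\varepsilon$ and $n$. Those in Step 1 are also independent of $K_1$ and $K_2$.

*Step 1: estimates on $\mathcal N$.* Probabilities within a type differ by $O(\varepsilon)$, and $|\sum_iy^i-n\mu|\le(L+1)\sqrt N$. Hence every player $i$ of type $k$, including type 0, satisfies

$$y^i=\bar y_k(X)+O(\varepsilon),\qquad\text{and}\qquad V/n=\sigma(v)^2+O(\varepsilon). \tag{15}$$

For small $\varepsilon$, all probabilities therefore lie in a fixed compact subinterval of $(0,1)$. In particular, $\mathcal N$ is compact. The Berry–Esseen theorem gives

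$$g^i=\Phi\left(\xi+b_k\sqrt{n/V}\right)-p_k+O(n^{-1/2}). \tag{16}$$

The set $\mathcal U$ is non-empty. Take $X\in U$, all $R^i=1$, and equal probabilities within each type. Then adjust the probability of type 0 by $O(n^{-1/2})$ to obtain $\xi=-L$.

*Step 2: the bounds on $\xi$, $R^i$ and $D$ persist.* Players of types 1–3 have $\dot y^i=O(\varepsilon)$. If $\xi+L=\pm K_1\varepsilon$, then (16) shows that players of type 0 have

$$\pm\dot y^i\ge cK_1\varepsilon-O(n^{-1/2}).$$

The constants here do not depend on $K_1$ or $K_2$. Fix $K_1$ so large that $\pm\sum_i\dot y^i\ge n\varepsilon$ at these states. We have

$$\dot\xi=-V^{-1/2}\sum_i\dot y^i-\frac{\xi\dot V}{2V},$$

and the last term is $O(1)$. Thus $\pm\dot\xi<0$ for large $n$, so the flow points strictly inwards.

By (16), every player has $|\lambda^ig^i|\le K\varepsilon$ on $\mathcal N$, with $K$ independent of $K_2$. Since $\dot R^i=1-R^i+\lambda^iy^ig^i$, choosing $K_2>K$ makes the flow point strictly inwards at the bounds on $R^i$ too.

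Two players of the same type face payoffs differing by $O(n^{-1/2})$. Lemma 9 gives

$$\dot D\le-c(R^i-R^j)^2+O(n^{-1/2}). \tag{17}$$

For large $n$, a solution starting in $\overline{\mathcal U}$ therefore cannot leave $\mathcal N$ through $D=2\varepsilon^2$ by time $T/\varepsilon$.

*Step 3: the types follow the cycle.* Multiply time by $\varepsilon$. By (6), (15) and (16), $X$ then satisfies (13) with error $O(\varepsilon)$ while the state is in $\mathcal N$. By Gronwall's inequality, it stays within $O(\varepsilon)$ of the reduced solution with the same initial value.

Fix $\varepsilon$ sufficiently small, and take $\theta$ from Lemma 8. In the original time scale, the state remains in $\mathcal N$ until time $\theta/\varepsilon$. At that time $X\in U$, and the bounds on $\xi$ and $R^i$ are strict. By (15), every $y^i$ has meanwhile ranged over an interval of length at least $\kappa/2$.

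*Step 4: the spread within types shrinks.* It remains to show that, for large $n$, all the distances $D$ are below $\varepsilon^2$ at time $\theta/\varepsilon$. Otherwise there is a sequence $n\to\infty$ of solutions and same-type pairs $i,j$ with

$$D(0)\le\varepsilon^2\le D(\theta/\varepsilon).$$

Put $\Delta=R^i-R^j$. By (17), $D=\varepsilon^2+o(1)$ uniformly on $[0,\theta/\varepsilon]$, and $\int\Delta^2\to0$. The functions $\Delta$ are uniformly Lipschitz, so $\Delta\to0$ uniformly. Consequently $|y^i-y^j|$ is bounded away from zero.

From (6), $\dot\Delta+\Delta=(y^i-y^j)\lambda^ig^i+o(1)$. Therefore

$$\dot y^i=\frac{y^i(1-y^i)}{R^i(y^i-y^j)}\,\dot\Delta+o(1).$$

The coefficient of $\dot\Delta$ and its time derivative are uniformly bounded. Integration by parts shows that $y^i(s)-y^i(0)\to0$ uniformly on $[0,\theta/\varepsilon]$. This contradicts Step 3. ∎

### 5.5 Proof of Theorem 3

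We adapt the usual argument for convergence to an attainable attractor (Benaïm 1999, Section 7).

Let $\mathcal U$ be a trap. By compactness there are $T',\kappa'>0$ such that the return time in Definition 3 can be chosen with three properties:

- it lies in $[1,T']$;
- the return point is at distance at least $\kappa'$ from the complement of $\mathcal U$;
- every $y^i$ ranges over an interval of length at least $\kappa'$ on the way.

In particular, a trap remains a trap after a small change of payoffs. So it suffices to prove the conclusion for any game with a trap.

*The trap can be reached.* Let $\mathcal H$ be the convex hull of the increments of $q$ produced by the $2^N$ pure profiles. Since $h(y)\in\mathcal H$, every solution of $\dot r=h(y)-r$ approaches $\mathcal H$. The successive return points of a solution starting in $\mathcal U$ therefore accumulate at a point of $\mathcal U\cap\mathcal H$.

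Every finite sequence of pure profiles has positive probability. Playing them in the proportions that represent this point shows that $\Pr(r_{t_0}\in\mathcal U)>0$ for all large $t_0$.

*The process can keep returning.* By Kolmogorov's inequality, with conditional probability at least $1-Kt_0^{-1/2}$ given $\mathcal F_{t_0}$,

$$\sup_{t\ge t_0}\Big|\sum_{s=t_0}^t\frac{\zeta_{s+1}}{s+1}\Big|\le t_0^{-1/4}.$$

On this event, consider any $t\ge t_0$ with $r_t\in\mathcal U$. Apply the discrete Gronwall inequality to (5). For $0\le\log(t'/t)\le T'+1$, it places $r_{t'}$ within $O(t_0^{-1/4})$ of the solution started at $r_t$, evaluated at time $\log(t'/t)$. These solution segments lie in one compact subset of $(0,\infty)^{2N}$.

For large $t_0$, induction now shows that the process returns to $\mathcal U$ infinitely often. It stays in a compact subset of $(0,\infty)^{2N}$, and between the chosen returns every $y^i$ ranges over an interval of length at least $\kappa'/2$. ∎

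## 6 Conclusion

Sorting in the El Farol problem does not require a weighted potential. It survives arbitrary differences in thresholds alone, and arbitrary differences in payoffs alone. It also survives both together under (1), because the players can then be ranked by eagerness.

Without such a restriction, it can fail on an open set of payoffs. In our example $C_3<C_0<C_2<C_1$ and $p_3<p_0<p_2<p_1$, so the players who tolerate larger crowds are also the more cautious. The example uses a very large population and extreme parameter values. We have not determined the smallest population in which sorting fails, or a necessary and sufficient condition for it.

## A First Appendix

### A.1 Proof of Proposition 1

The support of a sum of independent Bernoulli variables is an interval of integers. Suppose that $g^i=0$. As $f^i$ never vanishes, the support of $M^{-i}$ contains consecutive values $m,m+1$ with

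$$f^i(m)>0>f^i(m+1).$$

So some other player mixes. Moreover, $M^{-ij}$ takes a value at most $m$ and a value at least $m$, and hence takes the value $m$. Part 1 now follows from (2).

For players of the same type, conditioning on $M^{-ij}$ gives

$$g^i-g^j=(y^j-y^i)\,\partial_jg^i.$$

If $i$ has the higher type, then $M^{-j}+1\ge M^{-i}+\delta^i$ gives

$$g^j\le Ef^i(M^{-j}+1)\le g^i-y^iE\left[f^i(M^{-i})-f^i(M^{-i}+1)\right].$$

These relations prove part 2. If $g^i=0$, then $\partial_jg^i<0$ and the last expectation is positive, which proves part 3. ∎

### A.2 Proof of Proposition 2

Fix a non-empty set $I$ of mixing players and the pure actions of everyone else. It suffices to show that there are finitely many rest points of this form.

*Ordered games.* By Proposition 1(3), all members of $I$ have the same type and the same probability $a$. Their gain is a polynomial in $a$. It is non-zero at $a=0$, because $f^i$ never vanishes. It thus has finitely many roots.

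*A common threshold $C$.* Suppose that $l$ of the pure players attend, and put $k=C-l+1$. At a rest point, Proposition 1(1) implies $2\le k\le|I|$.

Let $o_i=y^i/(1-y^i)$ for $i\in I$, and let $e_k$ be the $k$th elementary symmetric polynomial. For $i,j\in I$,

$$\partial_jg^i=-\frac{\prod_{a\in I}(1-y^a)}{(1-y^i)(1-y^j)}\,H_{ij},$$

where $H$ is the Hessian of $e_k$ at $o$. If $H$ is nonsingular, the rest points of this form are isolated. They form a semialgebraic set, and so are then finite in number.

We show that $H$ is nonsingular on the positive orthant, with exactly one positive eigenvalue. The induction is standard in the theory of Lorentzian polynomials (compare Brändén and Huh 2020).

At $o=\mathbf 1$, $H$ is a positive multiple of $\mathbf 1\mathbf 1^{\top}-\mathrm{Id}$, which has the asserted signature. By connectedness, only nonsingularity needs proof. For $k=2$, $H$ is constant.

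For $k\ge3$, let $H_i$ be the Hessian of $\partial_ie_k=e_{k-1}(o_{-i})$. Euler's identity gives

$$(k-2)H=\sum_io_iH_i,\qquad o^{\top}H_iw=(k-2)(Hw)_i.$$

Suppose that $Hw=0$. Then $o^{\top}H_iw=0$, while $o^{\top}H_io>0$. By induction, $w^{\top}H_iw\le0$, with equality only if $w_{-i}=0$. But $\sum_io_iw^{\top}H_iw=0$. Hence $w_{-i}=0$ for every $i$, and $w=0$. ∎

## B Second Appendix

### B.1 Proof of Proposition 3

Drop the player index. Since $Q_t^{-2}\le(1-y_t)/q_t(0)^2$, and each stay at home raises $q_t(0)$ by $S$,

$$E\sum_tQ_t^{-2}\le E\sum_t\frac{\mathbf 1\{\delta_t=0\}}{q_t(0)^2}\le\sum_{j\ge0}\frac1{(q_0(0)+jS)^2}<\infty.$$

If $\hat\pi_t$ is the realised payoff, then

$$y_{t+1}-y_t=\frac{(\delta_t-y_t)\hat\pi_t}{Q_t+\hat\pi_t}=\frac{(\delta_t-y_t)\hat\pi_t}{Q_t}+O(Q_t^{-2}).$$

This tends to zero almost surely. The leading term has conditional mean $d_t$ and is $O(1/Q_t)$. Its centred partial sums form an $L^2$-bounded martingale, and the remainders are summable. This proves (3). Equation (4) is the strong law for bounded martingale differences. ∎

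### B.2 Proof of Theorem 2

Take $r_*=0$, and write $r^+=\Pi r$ and $r^-=r-r^+$. The centre-stable manifold theorem gives a locally invariant $C^3$ graph $r^+=\psi(r^-)$, with $\psi(0)=0$ and $\psi'(0)=0$.

Put $\chi(r)=r^+-\psi(r^-)$. By invariance, $\chi'(r)F(r)=A(r)\chi(r)$, where $A$ is continuous and $A(0)$ is the unstable block of $F'(0)$. Choose an inner product for which $\langle A(0)w,w\rangle>0$ whenever $w\ne0$.

Let $a_t=|\chi(r_t)|$. For large $t$, and $r_t$ in a sufficiently small ball $\mathcal B$, Taylor's formula and Jensen's inequality give

$$E[a_{t+1}\mid\mathcal F_t]\ge a_t-\frac K{t^2},\qquad E[a_{t+1}^2\mid\mathcal F_t]\ge a_t^2+\frac c{t^2},\qquad|a_{t+1}-a_t|\le\frac Kt.$$

Put $b=\sqrt c/2$. For large $n$, let $\tau$ be the first time $t\ge n$ at which $r_t\notin\mathcal B$ or $a_t\ge b/\sqrt n$. Optional stopping in the second inequality yields

$$\frac cn\Pr(\tau=\infty\mid\mathcal F_n)\le\Big(\frac b{\sqrt n}+\frac Kn\Big)^2.$$

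So this probability is at most $1/2$.

Suppose that $\tau<\infty$ and $r_\tau\in\mathcal B$. Until the process leaves $\mathcal B$,

$$a_t\ge b/\sqrt n-2K/n+\mathcal M_t,$$

where $\mathcal M$ is a martingale that starts at zero at time $\tau$ and has variance at most $s^2=2K^2/n$. Apply the one-sided maximal inequality

$$\Pr\left(\inf_t\mathcal M_t\le-x\right)\le\frac{s^2}{s^2+x^2}$$

with $x=b/(2\sqrt n)$. With probability bounded below independently of $n$, the process either leaves $\mathcal B$ or keeps $a_t$ bounded away from zero.

Let $\mathcal E_m$ be the event that $r_t\to0$ and $r_t\in\mathcal B$ for all $t\ge m$. We have shown that $\Pr(\mathcal E_m\mid\mathcal F_n)\le1-c'$ for all large $n$, with $c'>0$. Lévy's zero–one law gives $\Pr(\mathcal E_m)=0$. Taking the union over $m$ completes the proof. ∎
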